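# Sensitivity analysis without qualification conditions: a trichotomy for algebras of Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal A$ be a class of locally Lipschitz functions on Euclidean spaces that contains the polynomials and is stable under sums, products and polynomial substitutions. We consider the parametric minimization of $k$ objectives from $\mathcal A$ over a box. For each $(k,m)\ne(1,1)$, we prove that all the resulting weak perturbation maps have $m$th-order proto-Studniarski derivatives everywhere if and only if the restrictions to boxes of the members of $\mathcal A$ are definable in one o-minimal structure. Danskin's theorem shows that $(1,1)$ is a true exception. We also prove a gap theorem. Either some scalar optimal value function has a singular set of positive measure, or every iterated min–max function of $n$ variables built from $\mathcal A$ is, for each finite $r$, of class $C^r$ outside a closed set whose bounded parts have box dimension at most $n-1$. These classes therefore fall into three types, all of which occur.

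**Keywords** Studniarski derivative · Proto-differentiability · Weak perturbation map · Optimal value function · O-minimal structure

**Mathematics Subject Classification** 49J53 · 90C31 · 90C29 · 03C64

## 1 Introduction

Since the work of Tanino [22], the sensitivity of a vector optimization problem has been described by derivatives of its perturbation map. Higher-order results often use derivatives of the type introduced by Studniarski [20]; see [2,9,21], and [3] for recent second-order results. They usually assume that an upper and a lower derivative coincide. Anh [2] replaced the semi-derivative assumption of [9] by the weaker proto-derivative assumption, which goes back to Rockafellar [19], together with a subregularity condition. He then treated sums, products, quotients, chains and weak perturbation maps.

This raises the question of which classes of data make the proto-derivative assumption automatic. Definability in an o-minimal structure is a well-known sufficient condition for statements of this kind [5,6,15]. We show that it is also necessary, and we describe what can happen without it.

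We work with algebras $\mathcal A$ of locally Lipschitz functions that contain the polynomials and are stable under polynomial substitutions. Every such algebra is of exactly one of the following types.

- **Type I.** The algebra is o-minimal on boxes. Weak perturbation maps of compactly constrained problems then have proto-Studniarski derivatives of all orders everywhere.
- **Type II.** For each $(k,m)\ne(1,1)$, the $m$th-order proto-derivative fails to exist for some box-constrained problem with $k$ objectives. Nevertheless, all iterated min–max functions are $C^r$, for each finite $r$, outside closed sets of codimension at least one.
- **Type III.** The same failures occur, and some scalar box-constrained optimal value function has a singular set of positive measure.

Thus first-order information about biobjective box-constrained problems yields derivatives of every order for any number of objectives. For one objective and order one this is false, because Danskin's theorem [8] covers all $C^1$ data. Our results concern the existence of derivatives, not formulas for them.

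The closest earlier results come from real geometry. Wilkie [23] derived o-minimality for smooth functions from uniform bounds on numbers of connected components, and Karpinski and Macintyre [16] relaxed the smoothness. Lion [17] removed the uniformity for differential algebras. Here the data are only Lipschitz, and no finiteness is assumed. Fornasiero, Hieronymi and Miller [12,14] proved dimension theorems for structures in which no first-order formula defines $\mathbb N$. The hypothesis of our gap theorem involves only one minimization over a box.

The main new step is Proposition 3.3. It approximates any iterated min–max value by a short list of candidates that a single minimization can recognize. Several other ideas are borrowed.

- Passing from positive dimension to density is the theme of [12,14].
- Lemma 3.1 is the amplification argument of complexity theory [1].
- Proposition 4.1 uses Vitushkin's method of counting cubes through their faces (see [24]), and signs of finite differences as in [4].
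- The limits and category arguments in Proposition 4.2 follow ideas of Charbonnel [7] and of Miller and Speissegger [18].

Section 2 fixes the setting. Section 3 turns differentiability assumptions into approximation by lists. Section 4 contains the main theorems and examples, and Section 5 states some open questions.

## 2 Preliminaries

All spaces are finite dimensional, and $\mathbb N=\{1,2,\dots\}$. A *box* is a product of compact intervals of positive length. We write $\operatorname{vol}$ for Lebesgue measure, $a_+=\max\{a,0\}$, and $\mathcal N(E,\varepsilon)$ for the least number of closed cubes of side $\varepsilon$ that cover $E$. The letter $s$ always denotes a number $2^{-j}$. The word "small" and the symbol $O(\cdot)$ are uniform over the boxes under consideration.

**Definition 2.1** A *Lipschitz algebra* is a class $\mathcal A$ of locally Lipschitz functions $\mathbb R^n\to\mathbb R$, with $n$ arbitrary, that contains all polynomials and is stable under sums, products and substitutions $f\mapsto f\circ Q$ by polynomial maps $Q$.

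From now on, $\mathcal A$ is a Lipschitz algebra.

An *o-minimal structure* is a sequence of Boolean algebras of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is stable under products and coordinate projections, and whose subsets of $\mathbb R$ have finitely many components. Its sets, and the maps having them as graphs, are called *definable*. Sets described by first-order formulas in definable sets are definable [11]. We call $\mathcal A$ *tame* if all restrictions of its members to boxes are definable in one o-minimal structure.

**Definition 2.2** The class $\mathcal A^*$ of *min–max functions* is the smallest Lipschitz algebra that contains $\mathcal A$ and is stable under $v\mapsto\min_{x\in[0,1]}v(\cdot,x)$.

The class $\mathcal A^*$ is stable under minimization and maximization over boxes. It is also stable under pointwise minima, maxima and absolute values, because
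$$\min\{a,b\}=\min_{\lambda\in[0,1]}\big(\lambda a+(1-\lambda)b\big).\tag{1}$$

The *singular set* $\operatorname{Sing}_r v$ is the closed set of points near which $v$ is not $C^r$. We say that $E\subseteq\mathbb R^n$ has *codimension at least one* if $\mathcal N(E\cap K,\rho)=O(\rho^{-(n-1)-\eta})$ as $\rho\downarrow0$, for every box $K$ and every $\eta>0$.

As in [2], consider the constrained set-valued problem
$$\operatorname{WMin}_C F(u,x)\quad\text{subject to }x\in X(u).\tag{CSOP}$$
Its feasible-objective map and weak perturbation map are
$$H(u)=F(u,X(u)),\qquad S(u)=\{y\in H(u):(H(u)-y)\cap(-\operatorname{int}C)=\emptyset\}.$$
The problem has *data in $\mathcal A$* if $\operatorname{gr}X$ and $\operatorname{gr}F$ are subsets of boxes given by finitely many inequalities $g\le0$ with $g\in\mathcal A$, and $C$ is a semialgebraic closed convex cone with nonempty interior.

An *elementary problem* is the case where $X(u)$ is a fixed box $K$, $C=\mathbb R^k_+$, and $F=f$ is single-valued with components in $\mathcal A$. After restricting $u$ to a box, it has data in $\mathcal A$. For $k=1$, its *optimal value function* is $u\mapsto\min_{x\in K}f(u,x)$.

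## 3 Studniarski derivatives and optimal value functions

### 3.1 Two consequences of differentiability

**Definition 3.1** ([2,21]) Let $G$ be a set-valued map, $(u_0,y_0)\in\operatorname{gr}G$ and $m\in\mathbb N$. The upper and weak lower Studniarski derivatives are
$$D^mG(u_0,y_0)(u)=\{v:\exists t_j\downarrow0,\ \exists(u_j,v_j)\to(u,v),\ y_0+t_j^mv_j\in G(u_0+t_ju_j)\},$$
$$D_w^mG(u_0,y_0)(u)=\{v:\forall t_j\downarrow0,\ \exists(u_j,v_j)\to(u,v),\ y_0+t_j^mv_j\in G(u_0+t_ju_j)\}.$$
When they agree for all $u$, the map $G$ has the *$m$th-order proto-Studniarski derivative* at $(u_0,y_0)$. A set $E$ is *derivable* if the constant map $u\mapsto E$ has this property everywhere for $m=1$.

**Definition 3.2** The algebra $\mathcal A$ has property $\mathsf P(k,m)$ if, for every elementary problem with $k$ objectives and one real parameter, $S$ has the $m$th-order proto-Studniarski derivative at every point of its graph.

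A *test* is a function $p(z)=\min_{x\in K}P(z,x)$, where $K$ is a box, $P\in\mathcal A$, and $P\ge0$ on $\mathbb R^n\times K$. Tests are locally Lipschitz, and squares of members of $\mathcal A$ are tests. Tests are stable under sums, polynomial substitutions, minimization over boxes and, by (1), pointwise minima.

We use two conditions on $\mathcal A$.

**(C1)** Let $p$ be a test of one variable and $N\in\mathbb N$. If $p(t_j)\le t_j^{N+1}$ for some $t_j\downarrow0$, then for every $\kappa>1$ and all small $\tau>0$ there is $t\in[\tau,\kappa\tau]$ with $p(t)\le t^N$.

**(C2)** Let $p(t,c)$ be a test, $\Omega$ a box and $N\in\mathbb N$. Put
$$B_s=\{c\in\Omega:p(t,c)\le t^N\text{ for some }t\in[s,2s]\}.$$
If $\operatorname{vol}B_s=O(s)$, then $p(t,c)\ge t^{N+1}$ on $(0,t_0)\times\Omega'$ for some $t_0>0$ and some nonempty open set $\Omega'\subseteq\Omega$.

**Proposition 3.1** *Suppose that $\mathsf P(k,m)$ holds for some $(k,m)\neq(1,1)$, or that $f(K)$ is derivable for every box $K$ and every pair $f=(f_1,f_2)$ of members of $\mathcal A$. Then (C1) holds. Moreover, (C1) implies (C2).*

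*Proof* Let $p(t)=\min_{x\in K}P(t,x)$, $N$ and $t_j$ be as in (C1). On $K'=[0,1]\times K\times[0,1]$ put
$$Q(t,x,\sigma)=(P(t,x)-\sigma t^{N+1})^2,\qquad T(t,x,\sigma)=t^{2N+2}.$$
There are points of $K'$ with $Q=0$ and $T=T_j:=t_j^{2N+2}$. By compactness there is also one with $Q=T=0$. We claim that for every sequence $\varepsilon_j\downarrow0$ there are points of $K'$ with
$$T=\varepsilon_j(1+o(1)),\qquad Q=o(\varepsilon_j).\tag{2}$$

If $k\ge2$, take $f=(Q+T,Q-T,\dots,Q-T)$, independent of $u$. Points with $Q=0$ minimize $f_1+f_2$, so their images are weakly efficient. Hence $(1,-1,\dots,-1)\in D^mS(0,0)(0)$. Applying the definition of $D^m_w$ to the sequence $\varepsilon_j^{1/m}$ gives (2). Derivability of $(Q+T,Q-T)(K')$ gives (2) in the same way.

If $k=1$ and $m\ge2$, take $f=Q+(u-T)^2(u+T)^{m-2}$. Then $S(0)=S(T_j)=\{0\}$, so $0\in D^mS(0,0)(1)$. Hence there are $u_j\to1$ such that the optimal value at $\varepsilon_ju_j$ is $o(\varepsilon_j^m)$. Since $f\ge Q+(u-T)^2u^{m-2}$ for $u>0$, (2) follows.

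Given $\tau_j\downarrow0$, apply (2) with $\varepsilon_j=(\sqrt\kappa\,\tau_j)^{2N+2}$. For large $j$ we get $t\in[\tau_j,\kappa\tau_j]$ with $p(t)\le2t^{N+1}\le t^N$. This proves (C1).

Now suppose that (C2) fails for $p,\Omega,N$. For each $i\in\mathbb N$, the sets
$$\{c\in\Omega:p(t,c)<t^{N+1}\text{ for some }t\in(0,1/i)\},\qquad\bigcup_{s<1/i}(\Omega\setminus B_s)$$
are open and dense in $\Omega$. By Baire's theorem, some $c$ lies in all of them. The test $p(\cdot,c)$ then violates (C1) with $\kappa=2$. □

**Proposition 3.2** *If every optimal value function of a scalar elementary problem, with any number of parameters, is differentiable on an open set of full measure, then (C2) holds.*

*Proof* Suppose that (C2) fails for $p,\Omega,N$. Choose $s_0<1$ with $\sum_{s\le s_0}\operatorname{vol}B_s<\operatorname{vol}\Omega$, and put
$$\psi(c)=\max_{t\in[0,s_0],\ \sigma\in[0,1]}\sigma\,(t^N-p(t,c)).\tag{3}$$
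Then $\psi\ge0$, $\psi>0$ on a dense subset of $\Omega$, and $Z=\{c\in\operatorname{int}\Omega:\psi(c)=0\}$ has positive measure. By (1), $v(c,c')=\min\{-\psi(c),-\psi(c')\}$ is an optimal value function.

Let $V,V'$ be open balls centered at points of $Z$. Then $\psi(V')\supseteq[0,b]$ for some $b>0$. Shrink $V$ so that $\psi<b$ on $V$. Since $\psi$ is Lipschitz and nonconstant on $V$, it has a nonzero gradient at some $c\in V$. Choose $c'\in V'$ with $\psi(c')=\psi(c)$. Then $v(\cdot,c')$ is not differentiable at $c$.

Thus points of nondifferentiability of $v$ occur arbitrarily near every point of $Z\times Z$, contrary to the hypothesis. □

### 3.2 Approximation by lists

A feasible point certifies an upper bound for a minimum, but not a lower bound. So we cannot expect a test to recognize an iterated min–max value exactly. We ask for less.

**Definition 3.3** A locally Lipschitz function $v:\mathbb R^n\to\mathbb R$ is *listable* if, for every box $U\times J\subset\mathbb R^n\times\mathbb R$ and every $\eta>0$, there are a test $p$ and $N\in\mathbb N$ such that, for all small $t>0$ and all $u\in U$,
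$$p(t,u,v(u))=0,\qquad\mathcal N\big(\{\ell\in J:p(t,u,\ell)\le t^N\},t\big)=O(t^{-\eta}).$$

**Lemma 3.1** *Let $\Omega$ be a box and $A,\alpha>0$. For each small $s$, suppose that $O(s^{-A})$ measurable subsets of $\Omega$, each of volume $O(s^\alpha)$, are declared bad at level $s$. Then there are $\omega_1,\dots,\omega_R\in\Omega$ such that, for all small $s$, no bad set of level $s$ contains all of them.*

*Proof* Choose $R>A/\alpha$ independent uniformly distributed points. The probability of failure at level $s$ is $O(s^{R\alpha-A})$, so the Borel–Cantelli lemma applies. □

The next lemma makes one list serve a whole neighborhood.

**Lemma 3.2** *Let $v$ be listable, $U\times J$ a box, $L>0$ and $M,e_1,\dots,e_n\in\mathbb N$. Put $\Pi_t=\prod_\nu[0,t^{e_\nu}]$. There are a test $q$ and $N\in\mathbb N$ with the following properties for small $t$ and $s$.*

(i) *If $u\in U$ and $|v-\ell|\le Lt^M$ on $u+\Pi_t$, then $q(t,u,\ell)=0$.*

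(ii) *For every translate $\Pi$ of $\Pi_s$, the set*
$$\{\ell\in J:q(t,u,\ell)\le t^N\text{ for some }t\in[s,2s],\ u\in\Pi\cap U\}$$
*can be covered by $O(s^{-1})$ intervals of length $s^M$.*

*Proof* Let $U'\times J'$ be a box containing $U\times J$ in its interior. Definition 3.3 with $\eta=1/(2M)$ gives $p$ and $N_0$ such that, for $u\in U'$, the set
$$\Lambda(\tau,u)=\{\ell\in J':p(\tau^M,u,\ell)\le\tau^{MN_0}\}$$
is covered by $O(\tau^{-1/2})$ intervals of length $\tau^M$. Write $t\cdot a=(t^{e_\nu}a_\nu)_\nu$. For points $\omega_i=(b^i,a^i)\in[1,2]\times[0,1]^n$ chosen below, set $N=MN_0+1$ and
$$q(t,u,\ell)=\sum_{i=1}^R\min_{|\sigma|\le L}p\big((b^it)^M,\ u+t\cdot a^i,\ \ell+\sigma t^M\big).$$
Property (i) holds for any choice of the points.

For (ii), tile $\mathbb R^n$ by a grid of translates of $\Pi_s$. It suffices to treat the tiles $\Pi$ that meet $U$. Put $D=[s,4s]\times(\Pi+\Pi_{2s})$. For each interval $I$ of the grid $s^M\mathbb Z$ that meets $J$, let $E_I$ be the compact set of $(\tau,u)\in D$ for which $\Lambda(\tau,u)$ has a point within $L(2s)^M$ of $I$.

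Call $I$ *popular* if $\operatorname{vol}E_I\ge s^{1/2}\operatorname{vol}D$. Each point of $D$ lies in $O(s^{-1/2})$ of the sets $E_I$. Hence there are $O(s^{-1})$ popular intervals.

Take an $s^N$-net of $[s,2s]\times\Pi$ of size polynomial in $1/s$. For every tile, net point $(t_0,u_0)$ and unpopular $I$, declare bad the set
$$\{(b,a)\in[1,2]\times[0,1]^n:(bt_0,u_0+t_0\cdot a)\in E_I\}.$$
Its volume is at most $t_0^{-1-\sum e_\nu}\operatorname{vol}E_I=O(s^{1/2})$. The number of bad sets is polynomial in $1/s$. Choose the $\omega_i$ by Lemma 3.1.

Suppose that $q(t,u,\ell)\le t^N$, with $(t,u)\in[s,2s]\times\Pi$ and $\ell\in I\cap J$. Let $(t_0,u_0)$ be a nearest net point. Since $p$ is locally Lipschitz, for each $i$ there is $\ell_i$ with $|\ell_i-\ell|\le Lt^M$ and
$$p\big((b^it_0)^M,u_0+t_0\cdot a^i,\ell_i\big)=O(s^N)\le(b^it_0)^{MN_0}.$$
So $(b^it_0,u_0+t_0\cdot a^i)\in E_I$ for all $i$, and $I$ must be popular. □

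Under (C2), a list of polynomial size at a very fine scale is much shorter at coarser scales.

**Lemma 3.3** *Assume (C2). Given $n$, $A\ge1$ and $\eta>0$, there is an integer $M\ge3$ with the following property.*

*Let $U\times J\subset\mathbb R^n\times\mathbb R$ be a box, $p_1,\dots,p_R$ tests and $N\in\mathbb N$. Divide $[s,2s]\times U$ into closed cells by the grid $s^M\mathbb Z^{n+1}$. Suppose that, for small $s$, every cell has an index $i$ with*
$$\mathcal N\big(\{\ell\in J:p_i(t,u,\ell)\le t^N\text{ for some }(t,u)\text{ in the cell}\},s^M\big)=O(s^{-A}).\tag{4}$$
*Then there are $N'\in\mathbb N$ and $\rho_0>0$ such that, for all $u\in U$, all compact intervals $I\subseteq J$ of length $\theta>0$, all $\rho\in(0,\rho_0)$ and all $t\in(0,\theta\rho]$, some index $i$ satisfies*
$$\mathcal N\big(\{\ell\in I:p_i(t,u,\ell)\le t^{N'}\},\theta\rho\big)\le\rho^{-\eta}.\tag{5}$$

*Proof* Put $b=2n+6$. Choose integers $d\ge2b/\eta$ and $M\ge\max\{3,2Ad\}$. Let $\Omega$ be the box of $R$-tuples $\Gamma=(\Gamma_i)$ of $b\times d$ matrices with entries in $[0,1]$. Define the test
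$$p(t,\Gamma)=\min_{u\in U}\sum_{i=1}^R\min_{y,y',\sigma}\Big[\sum_{j=1}^d\big(p_i(t,u,y_j)+p_i(t,u,y_j')\big)+|\Gamma_i(y-y')|^2+\big(|y-y'|^2-t^2-\sigma\big)^2\Big],$$
where $y,y'\in J^d$ and $0\le\sigma\le d(\operatorname{vol}J)^2$. Put $N_1=\max\{N,2M\}$.

Suppose that $p(t,\Gamma)\le t^{N_1}$ with $t\in[s,2s]$. Take a minimizing $u$, a cell containing $(t,u)$, and its index $i$. By (4), the corresponding vector $y-y'$ lies within $O(s^M)$ of one of $O(s^{-2Ad})$ vectors $z_0$ determined by the cell. The last two terms in the bracket give $|\Gamma_iz_0|=O(s^M)$ and $|z_0|\ge s/2$. So each row of $\Gamma_i$ lies in a slab of width $O(s^{M-1})$ determined by $z_0$. Summing over cells and vectors gives
$$\operatorname{vol}B_s=O\big(s^{-M(n+1)-2Ad+b(M-1)}\big)=O(s).$$
By (C2), $p(t,\Gamma)\ge t^{N_1+1}$ on some set $(0,t_0)\times\Omega'$. Fix $\Gamma\in\Omega'$ and put $N'=N_1+2$.

Suppose that (5) fails for all $i$, for some $u,I,\rho,t$. The $i$th set in (5) then contains a set $V_i$ of more than $\rho^{-\eta}$ points at mutual distances at least $\theta\rho$. The set $V_i^d$ has more than $\rho^{-2b}$ points, and $\Gamma_i$ maps it into a cube of side $d\theta$ in $\mathbb R^b$. By the pigeonhole principle, two of these points have a difference $z_i$ with
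$$|z_i|\ge\theta\rho\ge t,\qquad|\Gamma_iz_i|=O(\theta\rho^2).$$
The matrix $\Gamma_i'=\Gamma_i-(\Gamma_iz_i)z_i^{\top}/|z_i|^2$ annihilates $z_i$ and lies within $O(\rho)$ of $\Gamma_i$. If $\rho$ is small, then $\Gamma'\in\Omega'$, $t<t_0$, and
$$p(t,\Gamma')\le2dR\,t^{N'}<t^{N_1+1}.$$
This is a contradiction. □

**Proposition 3.3** *Under (C2), every member of $\mathcal A^*$ is listable.*

*Proof* For $v\in\mathcal A$, use the test $(\ell-v(u))^2$ and $N=2$. Polynomial substitutions clearly preserve listability. If $p_1,p_2$ are tests for $v_1,v_2$ and $*$ is addition or multiplication, use
$$\min_{\ell_1,\ell_2\in J'}\big[p_1(t,u,\ell_1)+p_2(t,u,\ell_2)+(\ell-\ell_1*\ell_2)^2\big],$$
where the interval $J'$ contains $v_1(U)\cup v_2(U)$. This gives the bound $O(t^{-2\eta})$, which suffices because $\eta$ is arbitrary.

It remains to treat $w(u)=\min_{x\in[0,1]}v(u,x)$ with $v$ listable. Fix $U\times J$ and $\eta$. Let $J'$ be a compact interval whose interior contains $J$ and $v(U\times[0,2])$. Take $M$ from Lemma 3.3 with $A=5$. Apply Lemma 3.2 to $v$ on $U\times[0,2]\times J'$ with all $e_\nu=M$. Choose $L$ so large that it is a Lipschitz constant of $v$ on $U\times[0,2]$ and that (i) gives $q(t,u,x,v(u,x))=0$ there. We may assume $N\ge2M$.

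For $c\in[0,1]$, let $p^c(t,u,\ell)$ be the minimum of $q(t,u,0,\ell)$, $q(t,u,1,\ell)$ and
$$\min_{x\in[0,1],\ \ell'\in J'}\big[q(t,u,x,\ell)+q(t,u,x+t,\ell')+(\ell'-\ell-ct^2)^2\big].\tag{6}$$

*Step 1: $p^c(t,u,\cdot)$ has a zero within $(L+1)t$ of $w(u)$.* Let $x^*$ minimize $g(x)=v(u,x)-ctx$ on $[0,1]$. Then $v(u,x^*)\le w(u)+t$. If $x^*$ is within $t$ of an endpoint, take the value of $v(u,\cdot)$ at that endpoint.

Otherwise $g(x+t)-g(x)$ is nonpositive at $x^*-t$ and nonnegative at $x^*$. So it vanishes at some $x$ between them. Then $v(u,x+t)-v(u,x)=ct^2$, and (6) vanishes at $\ell=v(u,x)$.

*Step 2: finitely many of the $p^c$ satisfy (4).* Fix a cell, and cut $[0,1]$ into intervals of length $s^M$. As $x$ runs over one interval and $(t,u)$ over the cell, the points $(u,x)$ and $(u,x+t)$ stay in $O(1)$ cubes of side $s^M$. By Lemma 3.2(ii), the pairs $(\ell,\ell')\in J'\times J'$ for which both $q$-terms in (6) can be at most $t^N$ lie in $O(s^{-2})$ squares of side $s^M$. All the intervals together give $O(s^{-M-2})$ squares.

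Call a square *active for $c$* if it contains a pair with $|\ell'-\ell-ct^2|\le t^M$ for some $t$ occurring in the cell. Each square is active for a set of $c$ of diameter $O(s^{M-2})$. The mean number of active squares is therefore $O(s^{-4})$. So the set of $c$ with more than $s^{-5}$ active squares has measure $O(s)$. Declare this set bad.

Lemma 3.1 gives $c_1,\dots,c_R$. The two endpoint terms add only $O(s^{-1})$ intervals. Hence the tests $p_i=p^{c_i}$ satisfy (4) on $U\times J'$ with $A=5$.

*Step 3: the test for $w$.* Put
$$p(t,u,\ell)=\sum_{i=1}^R\min_{|\sigma|\le L+1}p_i(t,u,\ell+\sigma t).$$
By Step 1, $p(t,u,w(u))=0$. Apply (5) with $I=J'$ and $\theta\rho=t$. Every $\ell\in J$ with $p(t,u,\ell)\le t^{N'}$ lies within $(L+1)t$ of the set in (5). These values are thus covered by $O(t^{-\eta})$ intervals of length $t$. □

## 4 Sensitivity analysis for a Lipschitz algebra

### 4.1 Singular sets of min–max functions

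A *plateau value* of a function on a box $K$ is a value that the function takes identically in a neighborhood of some point of $K$.

**Lemma 4.1** *Assume (C2). Let $\chi(w,z)$ belong to $\mathcal A^*$, let $W\times K$ be a box, and let $\eta>0$. There is $\rho_0>0$ such that, for all $w\in W$, $\theta\in(0,1]$ and $\rho\in(0,\rho_0)$, any finite subset of $[0,\theta]$ consisting of plateau values of $\chi(w,\cdot)$ on $K$ is covered by at most $\rho^{-\eta}$ intervals of length $\theta\rho$.*

*Proof* Let $K\subset\mathbb R^j$. Take $M$ from Lemma 3.3 for the parameter box $W$ and $A=j+1$. By Proposition 3.3, we may apply Lemma 3.2 to $\chi$ with $J=[0,1]$, exponents $M$ for $w$, exponents $1$ for $z$, and $L$ large. Put $p_1(t,w,\ell)=\min_{z\in K}q(t,w,z,\ell)$.

By (ii), $p_1$ satisfies (4). By (i), $p_1(t,w,\ell)=0$ for each plateau value $\ell$ once $t$ is small enough. Now apply (5) with $R=1$, $I=[0,\theta]$ and such a $t$. □

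**Proposition 4.1** *Under (C2), $\operatorname{Sing}_rv$ has codimension at least one for all $v\in\mathcal A^*$ and $r\in\mathbb N$.*

*Proof* By an affine substitution, it suffices to work in $(0,1)^n$. Fix $\eta>0$, and divide $[0,1]^n$ into closed cubes of small side $\rho$, where $1/\rho\in\mathbb N$.

Put $l=2(r+n)$. Let $g_i(h,x)$ be the $l$th finite difference of $v$ at $x$ with step $h\in(0,1)$ in the $i$th coordinate. Then $g_i\in\mathcal A^*$. For each $h$, choose $\lambda\in(0,h^l)$ different from the values of all the $g_i(h,\cdot)$ at the grid vertices. Mark the cubes that meet one of the sets $Z_i=\{x:g_i(h,x)=\lambda\}$. We claim that, uniformly in $h$,
$$\#\{\text{marked cubes}\}=O(\rho^{-(n-1)-n\eta}).\tag{7}$$

A cube that meets $Z_i$ has a minimal face $\Phi$ that meets $Z_i$. This face has dimension $j\ge1$, and its relative boundary misses $Z_i$. Since a face belongs to at most $2^n$ cubes, it suffices to count such faces.

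Fix $i$ and the $j$ free coordinates, and write $x=(y,\xi)$ with $y\in\mathbb R^j$. There are $O(\rho^{-(n-j)})$ possible values of $\xi$. Fix one. For $\nu\le j$, consider
$$\chi(w,z)=\min_{y\in z+[0,\rho]^j}\big(|g_i(h,y,\xi)-\lambda|+\theta y_\nu\big),\qquad w=(h,\lambda,\xi,\rho,\theta).$$
Writing $y=z+\rho y'$ with $y'\in[0,1]^j$ shows that $\chi$ is a fixed member of $\mathcal A^*$. The parameter $w$ lies in a unit cube.

Let $z^\Phi$ be the lowest corner of $\Phi$. The first term in $\chi$ vanishes somewhere in $\Phi$ and is bounded away from zero near the relative boundary of $\Phi$. So, for small $\theta$, the function $\chi(w,\cdot)$ is constant near $z^\Phi$. Its value there lies in $[\theta z^\Phi_\nu,\theta(z^\Phi_\nu+\rho)]$. One $\theta$ serves all the finitely many faces. By Lemma 4.1, $z_\nu^\Phi$ takes $O(\rho^{-\eta})$ values. Hence there are $O(\rho^{-j\eta})$ faces for each $\xi$, and (7) follows.

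Choose a sequence $h\downarrow0$ along which the marked cubes do not change. Let $x\in(0,1)^n$ lie in no marked cube. On a fixed ball around $x$, each $g_i(h,\cdot)-\lambda$ has constant sign. Divide by $h^l$ and pass to a subsequence. In the limit, $\partial_i^lv\ge0$ or $\partial_i^lv\le1$ on this ball in the sense of distributions. In both cases $\partial_i^lv$ is a measure.

Thus $\sum_i\partial_i^lv$ belongs to the Sobolev space $H^{-n}_{\rm loc}$ on the ball. The operator $\sum_i\partial_i^l$ is elliptic because $l$ is even. Interior elliptic regularity and the Sobolev embedding give $v\in H_{\rm loc}^{l-n}\subset C^r$ near $x$. So the marked cubes cover $\operatorname{Sing}_rv\cap(0,1)^n$, and (7) completes the proof. □

### 4.2 From proto-derivatives to tameness

In this subsection we assume (C1). Then (C2) and Proposition 3.3 are available.

**Lemma 4.2** *For every $v\in\mathcal A^*$ and every box $K\subset\mathbb R^n$, the set $\{x\in K:v(x)>0\}$ has finitely many connected components.*

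*Proof* After scaling, $v$ is $\frac1{10}$-Lipschitz on $K$ for the maximum norm. Suppose that there are infinitely many components. On the $j$th one, $v$ attains a maximum $\ell_j>0$ at some point $x_j$. This component contains every $y\in K$ with $|y-x_j|_\infty<10\ell_j$. Hence $v\le\ell_j$ at these points, and $\ell_j\to0$ by compactness of $K$.

The min–max function
$$\chi(a,x)=\max_{y\in K}\min\{v(y),\,4a-|y-x|_\infty\}$$
equals $\ell_j$ on $(\ell_j,x_j)+[0,\ell_j]^{n+1}$. Indeed, $y=x_j$ gives the value $\ell_j$, and points with $|y-x_j|_\infty\ge10\ell_j$ give negative values.

Apply Lemma 3.2 to $\chi$ with $U=[0,1]\times K$, $J=[0,1]$, $L=1$, all $e_\nu=1$, and $M=2n+6$. Put $q_0(t)=\min_{u\in U}q(t,u,t)$. Then $q_0(\ell_j)=0$ for large $j$. Also, $\{t\in[s,4s]:q_0(t)\le t^N\}$ is covered by $O(s^{-n-2})$ intervals of length $s^M$.

For the test $p(t,c)=q_0(t)+q_0(ct)$ and $\Omega=[1,2]$, it follows that
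$$\operatorname{vol}B_s=O(s^{-2n-4}s^{M-1})=O(s).$$
By (C2), $p(t,c)\ge t^{N+1}$ on some set $(0,t_0)\times\Omega'$.

Fix $c_0\in\Omega'$. Apply (C1) to $q_0$ with exponent $N+2$ and $\kappa$ close to $1$, at the scales $\tau$ and $c_0\tau$. We obtain arbitrarily small $t,t'$ with $t'/t\in\Omega'$, $q_0(t)\le t^{N+2}$ and $q_0(t')\le t'^{\,N+2}$. Then $p(t,t'/t)=O(t^{N+2})$, a contradiction. □

We next make this finiteness uniform in parameters. For a continuous function $g$ on $[0,1]$, put
$$a_k(g)=\max_{0\le x_0\le\dots\le x_k\le1}\ \min_{1\le i\le k}(-1)^i\big(g(x_i)-g(x_{i-1})\big).$$
Then $a_k\ge a_{k+1}\ge0$. Each $a_k$ is positively homogeneous and continuous for the uniform norm. If $a_k(|g|)=0$, then $g^{-1}(0)$ has at most $k$ components.

**Lemma 4.3** *For every $v\in\mathcal A^*$ on $\mathbb R^n\times\mathbb R$ and every box $U\subset\mathbb R^n$, there is $k$ with $a_k(v(u,\cdot))=0$ for all $u\in U$.*

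*Proof* Write $v_u=v(u,\cdot)$ and $a_k(u)=a_k(v_u)$. We may assume that $v_u$ is $1$-Lipschitz on $[0,1]$ for $u\in U$, so that $a_k(u)\le1/k$. With all four variables ranging over $[0,1]$, define $G\in\mathcal A^*$ by
$$\begin{aligned}G(u,\ell)=\min_{x,x'}\max_{y,y'}\big[&\,|v_u(x)-v_u(x')-\ell|+(\ell-|y-x|)_+(v_u(y)-v_u(x))_+\\&+(\ell-|y'-x'|)_+(v_u(x')-v_u(y'))_+\big].\end{aligned}$$
For $\ell>0$, we have $G(u,\ell)=0$ exactly when $\ell=v_u(x)-v_u(x')$, where $x$ maximizes and $x'$ minimizes $v_u$ on their respective open $\ell$-neighborhoods in $[0,1]$. A function has only countably many local extreme values. So $G(u,\cdot)$ has only countably many positive zeros.

If $\ell=a_k(u)>0$, then $G(u,\ell)=0$. To see this, take, among the tuples attaining $a_k(u)$, one that maximizes the sum of the $k$ signed increments. Set $x_{-1}=0$ and $x_{k+1}=1$. Then $x_i$ maximizes $v_u$ on $[x_{i-1},x_{i+1}]$ for even $i$ and minimizes it for odd $i$, since otherwise moving $x_i$ would improve the tuple. Consecutive points of the tuple are at least $\ell$ apart, and one increment equals $\ell$. Its endpoints serve as $x$ and $x'$.

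Consequently, the set $\mathcal O=\{(u,\ell)\in U\times[0,1]:\ell\,G(u,\ell)>0\}$ misses the graph of every $a_k$. The sets
$$\mathcal O_k=\{(u,\ell)\in\mathcal O:a_{k+1}(u)<\ell<a_k(u)\}$$
are therefore disjoint, and each is open and closed in $\mathcal O$.

If $a_k(u)>0$, then $a_{k'+1}(u)<a_{k'}(u)$ for some $k'\ge k$. By countability of the zeros, $\mathcal O_{k'}\ne\emptyset$. So if no $a_k$ vanished identically, $\mathcal O$ would have infinitely many components, contrary to Lemma 4.2. □

**Proposition 4.2** *Condition (C1) implies that $\mathcal A$ is tame.*

*Proof* Let $I=[0,1]$. Call a family of functions on $I^n$ *controlled* if it lies in the uniform closure of
$$\{\lambda v(w,\cdot):\lambda>0,\ w\in W\}$$
for some $v\in\mathcal A^*$ and some box $W$.

Controlled families are stable under uniform closure, positive multiples, products, absolute values, adding or permuting variables, and minimization over variables. They are stable under fixing variables at arbitrary values in $I$, because these values can be added to $w$. They are also stable under sums, because $\lambda v+\mu v'$ is a positive multiple of a convex combination of $v$ and $v'$. By Lemma 4.3, the zero sets in a controlled family on $I$ have a bounded number of components.

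Let $\mathcal Z$ consist of the zero sets of functions that belong to controlled families. It contains $\{g\le0\}$ for each such function $g$. It is stable under finite unions, intersections, products, coordinate projections and taking fibers.

Let $\mathcal E$ consist of the sets
$$E=\bigcup_{0<\delta\le1}Z^\delta,\qquad Z\in\mathcal Z,\quad Z^\delta=\{x:(x,\delta)\in Z\}.\tag{8}$$
Replacing $Z^\delta$ by $\bigcup_{\delta'\ge\delta}Z^{\delta'}$, we may assume that $Z^\delta$ increases as $\delta$ decreases. Hence $\mathcal E$ has the same stability properties as $\mathcal Z$. It contains the sets of $\mathcal Z$ and their complements in the cube, and so all semialgebraic subsets of cubes.

Every subset of $I$ in $\mathcal E$ has finitely many components, being an increasing union of sets with boundedly many components. We now show that $\mathcal E$ is stable under complements.

*Step 1: if $E\in\mathcal E$, then $\operatorname{cl}E\in\mathcal Z$.* Let $E\neq\emptyset$, and write $Z=g^{-1}(0)$ in (8) with $g\ge0$. The functions
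$$x\mapsto\min_{y\in I^n}\big(|x-y|_1+\lambda g(y,\delta)\big)$$
form a controlled family with a common Lipschitz constant. For small $\delta$, they converge uniformly to the distance from $Z^\delta$ as $\lambda\to\infty$. These distances converge uniformly to the distance from $E$ as $\delta\downarrow0$.

*Step 2: if $E\in\mathcal E$, then $\operatorname{cl}E\setminus E$ is nowhere dense.* It suffices to show that if $E$ is dense in an open box, then $E$ has an interior point in that box. This is clear for $n=1$, and we use induction on $n$.

Let the box be $V\times J$. For every rational interval $J'\subset J$, the projection of $E\cap(V\times J')$ is dense in $V$. By induction it contains a dense open subset of $V$. So, for $w$ in a residual subset of $V$, the fiber $E_w$ is dense in $J$, and hence contains a subinterval of $J$. By Baire's theorem, some $(Z^{1/j})_w$ then contains a rational interval $J''\subset J$. The countably many sets $\{w\in V:J''\subseteq(Z^{1/j})_w\}$ are closed in $V$ and cover a residual set. One of them has interior, as required.

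It follows that, for $E\in\mathcal E$ in $I^d\times I^{n-d}$,
$$(\operatorname{cl}E)_w=\operatorname{cl}(E_w)\quad\text{for all $w$ in a residual subset of }I^d.\tag{9}$$
Indeed, if equality fails at $w$, then $w\in\operatorname{cl}P\setminus P$, where $P$ is the projection of $E\cap(I^d\times B)$ for some rational open box $B$.

*Step 3: every $E\in\mathcal E$ is a Boolean combination of sets in $\mathcal Z$.* For compact $Y\neq\emptyset$, let $\dim Y$ be the largest $d$ such that some projection of $Y$ onto $d$ coordinates has interior. Put $\dim\emptyset=-1$. We use induction on $d=\dim Y$, where $Y=\operatorname{cl}E$. The case $d=-1$ is trivial.

With $Z$ as in (8), put
$$Y'=\big\{x:(x,0)\in\operatorname{cl}\{(y,\delta):0<\delta\le1,\ y\in Y\setminus Z^\delta\}\big\}.$$
By Step 1, $Y$ and $Y'$ belong to $\mathcal Z$. Moreover,
$$Y\setminus E\subseteq Y'\subseteq\operatorname{cl}(Y\setminus Z^{1/j})\quad\text{for all }j.$$

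Fix any $d$ coordinates, denoted by $w$. Each projection of $Y$ onto these coordinates and one more is compact with empty interior. For $w$ in a residual set, its fiber contains no rational interval, and so is finite. Thus $Y_w$ is finite for such $w$.

Apply (9) to $E$ and to all the sets $Y\setminus Z^{1/j}$. For $w$ in a residual set we get $Y_w=E_w$, so $Y_w=(Z^{1/j})_w$ for some $j$, and therefore $Y'_w=\emptyset$. Hence $\dim Y'<d$. Since $E=(Y\setminus Y')\cup(E\cap Y')$, the induction hypothesis applied to $E\cap Y'$ finishes this step.

Thus $\mathcal E$ is stable under complements. Let $\tau:\mathbb R\to(0,1)$ be a semialgebraic homeomorphism, acting coordinatewise. The sets $A\subseteq\mathbb R^n$ with $\tau(A)\in\mathcal E$ form an o-minimal structure. For $f\in\mathcal A$ and a box $K$, an affine rescaling of the graph of $f|_K$ belongs to $\mathcal Z$. Since $\mathcal E$ is stable under semialgebraic maps between cubes, $f|_K$ is definable in this structure. □

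### 4.3 Sensitivity analysis of (CSOP)

**Theorem 4.1** *Let $\mathcal A$ be a Lipschitz algebra, and let $k,m\in\mathbb N$ with $(k,m)\ne(1,1)$. The following are equivalent.*

(i) *$\mathcal A$ has property $\mathsf P(k,m)$.*

(ii) *$f(K)\subset\mathbb R^2$ is derivable for every box $K$ and every pair $f=(f_1,f_2)$ of members of $\mathcal A$.*

(iii) *$\mathcal A$ is tame.*

(iv) *For every (CSOP) with data in $\mathcal A$, the maps $H$, $H+C$ and $S$ have proto-Studniarski derivatives of all orders at all points of their graphs. So do all maps obtained from such maps by finitely many sums, inner products, quotients and compositions.*

*Proof* By Propositions 3.1 and 4.2, each of (i) and (ii) implies (iii). Clearly (iv) implies (i) and (ii).

Assume (iii). Every map $G$ in (iv) is definable. Let $v\in D^mG(u_0,y_0)(u)$ and $\varepsilon>0$. The set
$$\{t>0:y_0+t^mv'\in G(u_0+tu')\text{ for some }(u',v')\text{ within }\varepsilon\text{ of }(u,v)\}$$
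is definable and accumulates at $0$. It therefore contains an interval $(0,t_\varepsilon)$. As $\varepsilon$ is arbitrary, $v\in D^m_wG(u_0,y_0)(u)$. □

**Theorem 4.2** *For a Lipschitz algebra $\mathcal A$, the following are equivalent.*

(i) *Every optimal value function of a scalar elementary problem, with any number of parameters, is differentiable on an open set of full measure.*

(ii) *Condition (C2) holds.*

(iii) *For all $v\in\mathcal A^*$ and $r\in\mathbb N$, the set $\operatorname{Sing}_rv$ has codimension at least one.*

*These conditions hold when $\mathcal A$ is tame.*

*Proof* Propositions 3.2 and 4.1 give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). A closed set of codimension at least one is null, so (iii) implies (i). A tame algebra satisfies (C2) by Theorem 4.1 and Proposition 3.1. □

The two theorems give the trichotomy of Section 1. Type I consists of the tame algebras. Type II consists of the other algebras that satisfy the conditions of Theorem 4.2. Type III consists of the rest.

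**Remark 4.1** Theorem 4.2 also covers efficient frontiers. For an elementary problem and $y\in\mathbb R^{k-1}\times\{0\}$, put
$$\phi(u,y)=\min_{x\in K}\max_i\,(f_i(u,x)-y_i).$$
The weakly efficient points of $H(u)+\mathbb R_+^k$ are exactly the points $y+\phi(u,y)(1,\dots,1)$, and $\phi\in\mathcal A^*$. So, in types I and II, this frontier is $C^r$ jointly in $(u,y)$ outside a closed set of codimension at least one.

The following examples show that all three types occur and that the pair $(1,1)$ must be excluded.

**Example 4.1** The real-analytic functions form a tame algebra [11], which is of type I.

The $C^1$ functions have property $\mathsf P(1,1)$, because their optimal value functions are locally Lipschitz and directionally differentiable [8]. Yet this algebra is of type III. To see this, repeat the proof of Proposition 3.2 with a smooth $\psi\ge0$ whose zero set is a Cantor set of positive measure.

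**Example 4.2** Let $d_b(x)$ be the distance from $x$ to $\{b^{-j}:j\in\mathbb N\}$. The algebra generated by $d_2$ is of type II.

It is not tame, since $d_2$ has infinitely many isolated zeros in $[0,1]$. By [10], every subset of $\mathbb R$ that is first-order definable in $(\mathbb R,+,\cdot,2^{\mathbb Z})$ has interior or is countable. It follows that a compact set $E$ of positive measure definable in this structure has interior. Indeed, by Fubini's theorem, $\{w:J\subseteq E_w\}$ has positive measure for some rational interval $J$, and induction on the dimension applies. If (C2) failed, the zero set in $\Omega$ of the function (3) would contradict this.

In contrast, the algebra generated by $d_2$ and $d_3$ is of type III (compare [13]). For $p(t,c)=d_2(t)^2+d_3(ct)^2$, $\Omega=[1,2]$ and $N=4$, we have $\operatorname{vol}B_s=O(s)$. But $p(2^{-i},2^i3^{-j})=0$, and the ratios $2^i3^{-j}$ with $i$ arbitrarily large are dense in $\Omega$. So (C2) fails.

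Lipschitz continuity cannot be replaced by continuity in the implication (ii)$\Rightarrow$(iii) of Theorem 4.1.

**Example 4.3** Let $\varphi(x)=x\sin(\exp\exp(1/x))$ for $x>0$, and $\varphi(x)=0$ for $x\le0$. Consider all polynomials in $x$ and finitely many functions $\varphi(Q_i(x))$, where the $Q_i$ are polynomials. This class is not tame. We show that $f(K)$ is nevertheless derivable for every box $K$ and every map $f$ with components in the class.

Let $f(x_j)=\bar y+t_jv+o(t_j)$ with $x_j\in K$ and $t_j\downarrow0$. Passing to a subsequence, assume that $x_j\to\bar x$ and that the signs of all $Q_i(x_j)$ and $Q_i(x_j)-Q_{i'}(x_j)$ do not depend on $j$. Call $i$ *singular* if $0<Q_i(x_j)\to0$.

For singular $i$, replace $\varphi(Q_i(x))$ by a new variable $w_i$. Require $|w_i|\le Q_i(x)$, and $w_i=w_{i'}$ whenever $Q_i(x)=Q_{i'}(x)$. Under the sign conditions, the other terms $\varphi(Q_i)$ vanish or are analytic near $\bar x$. We obtain an analytic map $\tilde f(x,w)$. Semianalytic curve selection gives a Puiseux arc $(x(t),w(t))\to(\bar x,0)$ that satisfies all these conditions, with $x(t)\in K$ and
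$$\tilde f(x(t),w(t))=\bar y+tv+o(t).$$

Consider the distinct phases $\vartheta_i(t)=\exp\exp(1/Q_i(x(t)))$ for singular $i$, in increasing order. Distinct Puiseux series differ by at least a power of $t$. Hence, for large $M$, on $[t,t+t^M]$ the speed of the first phase exceeds every power of $1/t$ as $t\downarrow0$. So does the ratio of the least speed of each later phase to the greatest speed of the preceding one.

Choosing nested intervals, from the slowest phase to the fastest, we find $t'\in[t,t+t^M]$ with
$$|\sin\vartheta_i(t')-w_i(t)/Q_i(x(t))|\le t^2\quad\text{for all singular }i.$$
Also $x(t')=x(t)+O(t^2)$. Thus $f(x(t'))=\bar y+tv+o(t)$ for all small $t$, which proves derivability.

## 5 Perspectives

Example 4.3 leaves open whether Theorem 4.1 holds for Hölder continuous data. The count of squares in Proposition 3.3 uses the Lipschitz property.

By [14, Theorem A], if an expansion of the real field does not define $\mathbb N$, then its definable compact sets with empty interior are null. The function (3) therefore shows that every algebra of type III defines $\mathbb N$. We have not determined whether an algebra of type II can do so through its restrictions to boxes.

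Finally, our tests use arbitrarily many decision variables. It would be useful to know how much regularity follows when $\mathsf P(k,m)$ is assumed only for problems of bounded size.
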